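# Which Kernels Keep ReTaSA Well Posed? Sharp Limits for Tikhonov Regularization with Nadaraya–Watson Smoothers

Claude

*Autonomous unpublished manuscript*

## Abstract

ReTaSA (Kim et al., 2024) computes importance weights from a Tikhonov system in which $T^*T$ is replaced by a product of two Nadaraya–Watson matrices. These matrices are not adjoint, and we show that the regularization can fail as a result. Section A describes the system for nonnegative translation-invariant kernels. Section B gives a kernel criterion for stability on all samples and for the existence of singular samples. Section C finds sharp thresholds. Gaussian and compactly supported kernels are unstable in every dimension. A Matérn kernel on $\mathbb R^p$ with $2\nu\in\mathbb N$ is stable exactly when $2\nu+p\le6$. A radial kernel that is stable in all dimensions cannot decay faster than $|u|^{-2}$, and the Cauchy kernel attains this limit. Section D gives statistical consequences. With Gaussian kernels, full-sample median bandwidths and $\alpha=n^{-1/4}$, the weights diverge in a smooth identifiable model. With Cauchy and Laplace kernels, the same tuning is consistent in every dimension, under completeness, a source condition and a positive $C^1$ density.

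## A The Computed System & Tikhonov Regularization

Under target shift, the source and target laws share the conditional law of the features $\mathbf x\in\mathbb R^p$ given the label $y\in\mathbb R$. We observe $n$ source pairs $(\mathbf x_i,y_i)$ and, independently, $m$ target features $\mathbf x'_j$. The centered weight $\rho_0(y)=p_t(y)/p_s(y)-1$ solves $T\rho_0=\eta$. Here $T\rho=\mathbb E_s\{\rho(y)|\mathbf x\}$ and $\eta=p_t(\mathbf x)/p_s(\mathbf x)-1$.

For a kernel $k$ and design points $u_1,\dots,u_n$, the Nadaraya–Watson matrix is
$$S=D^{-1}K,\qquad K_{ij}=k(u_i-u_j),\qquad D=\operatorname{diag}(K\mathbf 1).$$
Let $S_{\mathbf x}$ use a kernel $k_{\mathbf x}$ and the design $\mathbf x_i/h_{\mathbf x}$. Let $S_y$ use a kernel $k_y$ and the design $y_i/h_y$. Kim et al. (2024, Section 3) obtain the weights at the source labels from
$$M\widehat\rho=S_y\widehat\eta,\qquad M=\alpha I+S_yS_{\mathbf x},\qquad 
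\widehat\eta_i=\frac{m^{-1}\sum_jk_{\mathbf x}\{(\mathbf x_i-\mathbf x'_j)/h_{\mathbf x}\}}{n^{-1}\sum_jk_{\mathbf x}\{(\mathbf x_i-\mathbf x_j)/h_{\mathbf x}\}}-1.\tag{1}$$
Their experiments use Gaussian kernels, the median heuristic and $\alpha=n^{-1/4}$.

Their convergence theorem concerns a different object, the operator $\alpha I+\widehat T^*\widehat T$ built from a joint density estimate with vanishing bandwidth. Its proof uses an inverse bound of order $1/\alpha$. We ask how far such guarantees extend to (1). The answer depends on the kernel.

**Related Work.** The matrix $M$ also appears in implementations of the instrumental regression estimator of Darolles et al. (2011); see Fève & Florens (2010) and Centorrino et al. (2017). Recent target shift estimators use symmetric normal equations (Liu & Guo, 2026; Liu et al., 2026), so their guarantees do not cover (1).

The closest result we know concerns one smoother: a positive definite kernel puts the spectrum of $S$ in $[0,1]$ (Cornillon et al., 2014). We show that positive definiteness does not suffice for a product of two smoothers.

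Controlling a product through the quadratic forms of its factors is classical (Williams, 1967; Bauschke & Combettes, 2011). Our contribution is to determine which kernels permit this. For Matérn kernels, the criterion becomes Maz'ya's positivity of an elliptic operator weighted by its fundamental solution. That property has been studied for powers of $-\Delta$ (Maz'ya, 2002; Eilertsen, 2000). We prove the inequality needed here, for $(1-\Delta)^3$.

### A.1 Stable and unstable kernels

**Definition 1.** *A kernel is a continuous even function $k:\mathbb R^p\to[0,1]$ with $k(0)=1$ that vanishes at infinity.*

**Definition 2.** *For $c\ge0$, let*
$$G_c(u,v)=k(u-v)\{k(u)+k(v)\}-c\,k(u)k(v).$$
*We call $k$ stable, with constant $c$, if $G_c$ is positive semidefinite (PSD) for some $c>0$. We call it unstable if $G_0$ is not PSD.*

For example, the Cauchy kernel $k(u)=(1+|u|^2)^{-1}$ satisfies
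$$G_1(u,v)=k(u)k(v)\,k(u-v)\,(1+2u^\top v).\tag{2}$$
This kernel is a scale mixture of Gaussians, so (2) is a product of PSD kernels. Hence it is stable with $c=1$ in every dimension.

We write $\langle v,w\rangle_n=v^\top w/n$, with norm $\|\cdot\|_n$, and identify a function of $y$ with its vector of values at the labels. Matrix norms are spectral unless marked otherwise. Designs may contain repeated points.

## B The Stability Criterion

Two lemmas connect Definition 2 with the matrix $M$.

**Lemma 1.** *For $c\ge0$, the function $G_c$ is PSD if and only if $S+S^\top\succeq cSS^\top$ for every design. In that case,*
$$2\langle v,Sv\rangle_n\ge c\|Sv\|_n^2\quad\text{for all }v.\tag{3}$$

*Proof.* We have $D(S+S^\top-cSS^\top)D=KD+DK-cK^2$. The $(i,j)$ entry of this matrix is
$$\sum_lG_c(u_i-u_l,\,u_j-u_l),$$
which proves one implication. Conversely, add $J$ copies of the origin to given points $u_1,\dots,u_N$. The principal submatrix on the given points is $J\{G_c(u_i,u_j)\}+O(1)$, and we let $J\to\infty$.

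For $c=0$, (3) is immediate. For $c>0$, the matrix inequality says that $\|I-cS\|\le1$. Expanding $\|v-cSv\|_n^2\le\|v\|_n^2$ gives (3). □

Let $\tau(R)$ be the largest value of $k_{\mathbf x}$ or $k_y$ at distance at least $R$ from the origin.

**Lemma 2.** *Suppose one of the two kernels has a design of size $N$ and signs $\sigma\in\{\pm1\}^N$ with $\sigma^\top S\sigma/N=-\lambda<0$. There are constants $c_0,C_0>0$ with the following property. If*
$$n\ge2N,\qquad 0<\alpha<\lambda,\qquad R\ge1,\qquad n\tau(R)\le c_0\min(\alpha,\lambda-\alpha),$$
*then some source sample of size $n$ has $\det M<0$. In each variable, this sample has diameter at most $C_0R$ bandwidths.*

*Proof.* In the variable belonging to the given kernel, use two translates of the design, and put the remaining $n-2N$ points at a single location. Give the two translates the signs $\sigma'=(\sigma,-\sigma)$. In the other variable, use one location for each sign and a third for the remaining points. In both variables, separate the three groups by at least $R$ bandwidths.

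First set all kernel values between groups to zero. On the first $2N$ points, the smoothers become
$$S'=S\oplus S,\qquad \Pi=(\mathbf 1\mathbf 1^\top+\sigma'\sigma'^\top)/(2N).$$
On the remaining points, both become the averaging projection $P$.

Since $S'\mathbf 1=\mathbf 1$ and $\sigma'\perp\mathbf 1$, the compression of $S'$ to $\operatorname{span}(\mathbf 1,\sigma')$ is triangular with diagonal $(1,-\lambda)$. Thus the product $B$ of $S'$ and $\Pi$, in either order, has rank two and nonzero eigenvalues $1$ and $-\lambda$. In particular, $B$ is diagonalizable. The matrix $M_0=\alpha I+(B\oplus P)$ therefore satisfies
$$\det M_0<0,\qquad \|M_0^{-1}\|_\infty\le C/\min(\alpha,\lambda-\alpha),$$
where $\|\cdot\|_\infty$ is the maximum absolute row sum and $C$ does not depend on $n$ or $\alpha$.

Restoring the omitted kernel values changes each smoother by at most $2n\tau(R)$ in this norm. Hence $\|M-M_0\|_\infty\le4n\tau(R)$. If $c_0<1/(4C)$, every matrix on the segment from $M_0$ to $M$ is invertible, so $\det M<0$. □

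**Theorem 1.** *Fix any bandwidths.*

1. *If both kernels are stable with constant $c$, then $M$ is invertible for every sample and every $\alpha>0$, and*
$$\|M^{-1}S_y\|\le\frac2{c\alpha},\qquad\|M^{-1}S_yS_{\mathbf x}\|\le\frac1{c\sqrt\alpha}.$$
2. *If either kernel is unstable, there are $\alpha_0>0$ and $n_0$ such that, for every $\alpha\in(0,\alpha_0)$ and $n\ge n_0$, some sample in $(\mathbb R^p\times\mathbb R)^n$ makes $M$ singular.*
3. *If $k_{\mathbf x}$ is Gaussian, singular samples exist for all large $n$ and every $0<\alpha<1-4(0.94)^p$. For $\alpha\ge1$, no kernels and no sample make $M$ singular.*

*Proof.* For part 1, suppose $M\rho=S_yv$ and put $\zeta=v-S_{\mathbf x}\rho$. Then $S_y\zeta=\alpha\rho$, so (3) gives
$$\langle\zeta,\rho\rangle_n\ge\tfrac{c\alpha}2\|\rho\|_n^2.$$
Also $\langle S_{\mathbf x}\rho,\rho\rangle_n\ge0$. Therefore $\langle v,\rho\rangle_n\ge\frac{c\alpha}2\|\rho\|_n^2$. Taking $v=0$ proves invertibility, and general $v$ gives the first bound.

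If $v=S_{\mathbf x}w$, then $\zeta=S_{\mathbf x}(w-\rho)$, and (3) gives $\langle\zeta,w-\rho\rangle_n\ge\frac c2\|\zeta\|_n^2$. Consequently,
$$\langle\zeta,w\rangle_n\ge\tfrac c2\big(\|\zeta\|_n^2+\alpha\|\rho\|_n^2\big)\ge c\sqrt\alpha\,\|\zeta\|_n\|\rho\|_n.$$
This proves the second bound, since $\zeta=0$ forces $\rho=0$.

For part 2, Lemma 1 gives a design and a vector $v$ with $v^\top Sv<0$. We may take the entries of $v$ rational and in $[-1,1]$. For a suitable $J$, repeat each point $J$ times and give the copies of point $i$ signs with average $v_i$. The resulting quadratic form equals $Jv^\top Sv<0$.

Lemma 2, with $R$ large, now gives a sample with $\det M<0$. Contract this sample continuously to a single point. There the determinant is $\alpha^{n-1}(1+\alpha)>0$, so it vanishes along the way.

For part 3, let $k_{\mathbf x}(u)=e^{-|u|^2/2}$ and $t^2=\frac12\log3$. Put equally many points with sign $+1$ at each vertex of $\{\pm t\}^p$. At the origin, put $b=0.94^p$ times their total number, with sign $-1$.

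The average kernel value from one vertex to all vertices is $(2/3)^p$. From a vertex to the origin it is $3^{-p/4}$. Their ratio is $q=(2\cdot3^{-3/4})^p<0.88^p$. Thus $(S\sigma)_i=(q-b)/(q+b)$ at each vertex, while $\sigma_i(S\sigma)_i\le1$ at the origin. It follows that
$$\frac{\sigma^\top S\sigma}N\le\frac1{1+b}\Big(\frac{q-b}{q+b}+b\Big)<-1+\frac{2q}b+2b<-1+4(0.94)^p.$$
We conclude as in part 2. Finally, $S_yS_{\mathbf x}$ is row-stochastic with positive diagonal, so $M$ is strictly diagonally dominant when $\alpha\ge1$. □

### B.1 Discussion on the size of the examples

Part 3 shows that, for Gaussian kernels, $\alpha=1$ is the least regularization level that guarantees invertibility in all dimensions. The construction uses a hub in the sense of Radovanović et al. (2010).

Moderate sample sizes suffice. In $\mathbb R^{784}$, take the 784 points $\sqrt{2\log28}\,e_i$ with sign $+1$ and 200 points at the origin with sign $-1$. Then $\sigma^\top S\sigma/N<-0.29$. Hence a singular sample exists for $n=1968$ and $\alpha=n^{-1/4}\approx0.15$.

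## C Sharp Thresholds for Stability

The Matérn kernel $k_\nu$ on $\mathbb R^p$ is proportional to $|u|^\nu K_\nu(|u|)$. Its Fourier transform is proportional to $(1+|\cdot|^2)^{-\nu-p/2}$, and $k_\nu(u)\sim C|u|^{\nu-1/2}e^{-|u|}$ at infinity. The case $\nu=1/2$ is the Laplace kernel $e^{-|u|}$.

**Lemma 3.** *Let $U\subset\mathbb C$ be an open disc with real center $t$, and let $F$ be holomorphic on $U\times U$. If $F$ is real, symmetric and PSD on a real neighborhood of $t$, then $F(z,\bar z)\ge0$ for all $z\in U$.*

*Proof.* Derivatives at $t$ are limits of linear combinations of point evaluations. Hence the Taylor coefficients $F_{jl}$ at $(t,t)$ form a PSD matrix. Every square partial sum of $\sum F_{jl}(z-t)^j(\bar z-t)^l$ is therefore nonnegative. □

Write $\langle f,g\rangle_{H^3}=\int f(1-\Delta)^3g$. In dimensions at most five, $H^3$ is an algebra of continuous functions.

**Lemma 4.** *There is $c>0$ such that every real $f\in H^3(\mathbb R^5)$ satisfies*
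$$Q(f):=\langle e^{-r}f,f\rangle_{H^3}\ge cf(0)^2,$$
*where $r$ denotes the distance to the origin.*

*Proof.* Both $e^{-r}$ and $e^{-r/2}$ belong to $H^3(\mathbb R^5)$. Put $g=e^{-r/2}f$ and $w=(\Delta+\frac34)g$.

Suppose first that $g=r^{-2}u(r)Y$, where $Y$ is a normalized spherical harmonic of degree $l$. Then $\|g\|_{L^2}=\|u\|_{L^2(dr)}$, and $-\Delta$ acts on $u$ as
$$L=-\partial^2+W,\qquad \partial=d/dr,\qquad W=\gamma r^{-2},\qquad\gamma=(l+1)(l+2)\ge2.$$
We claim that
$$Q(f)=\|\nabla w\|_{L^2}^2+\tfrac34\|w\|_{L^2}^2+\gamma\int_0^\infty\Big\{\frac{3u'^2}{r^2}+\frac{3(\gamma-4)u^2}{r^4}+\frac{9u^2}{4r^2}\Big\}dr.\tag{4}$$

Let $H=L+\frac34$. Then $e^{-r/2}(1+L)e^{r/2}=H-\partial$. The formally symmetric part of $(H-\partial)^3$ is
$$H^3+H\partial^2+\partial H\partial+\partial^2H.$$
We use three identities:
$$2\partial H\partial=\partial^2H+H\partial^2-W'',\qquad\partial^2=W-L,\qquad H^2-3L=(L-\tfrac34)^2.$$
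They turn the symmetric part into
$$H(L-\tfrac34)^2+\tfrac32(WH+HW)-\tfrac12W''
=H(L-\tfrac34)^2-3\partial W\partial+3W^2-2W''+\tfrac94W.$$
Thus the symmetric bilinear forms associated with the two sides of (4) agree whenever one argument is smooth and compactly supported away from the origin.

Both forms are continuous on this harmonic component of $H^3$, by the Hardy and Rellich inequalities in $\mathbb R^5$. The only elements of $H^{-3}(\mathbb R^5)$ supported at the origin are multiples of the Dirac mass. Hence $C_c^\infty(\mathbb R^5\setminus\{0\})$ is dense in $\{f\in H^3:f(0)=0\}$. The two sides of (4) therefore differ by a constant multiple of $f(0)^2$, which is zero for $l\ge1$.

For $l=0$, we find the constant by taking $f=e^{-r}$. Then $(1-\Delta)^3f$ is the Dirac mass times $\int e^{-r}$, and $w=(3-6/r)e^{-3r/2}$. After division by the area of the unit sphere, the left side of (4) is $24$. The three terms on the right are $22$, $2/3$ and $4/3$. The constant is zero, which proves (4).

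Hardy's inequality gives $\int r^{-2}u'^2\ge\frac94\int r^{-4}u^2$, and $\frac94+\gamma-4>0$. Applying this to (4) and summing over an orthonormal basis of spherical harmonics, we obtain for every $f$
$$Q(f)\ge\|\nabla w\|_{L^2}^2+\tfrac34\|w\|_{L^2}^2+\tfrac92\int_{\mathbb R^5}g^2/r^2.$$
Sobolev embedding and the interior elliptic estimate, on balls $B_1\subset B_2$ about the origin, now give
$$f(0)^2=g(0)^2\le C\|g\|_{H^3(B_1)}^2\le C'\big(\|w\|_{H^1(B_2)}^2+\|g\|_{L^2(B_2)}^2\big)\le C''Q(f).\qquad\square$$

**Theorem 2.**

1. *A kernel that is not unstable satisfies $k(u)\ge ae^{-b|u|}$ for some $a,b>0$. In particular, Gaussian and compactly supported kernels are unstable in every dimension.*
2. *The Matérn kernel $k_\nu$ on $\mathbb R^p$ is unstable if $2\nu+p>6$. It is stable if $2\nu+p\le6$ and $2\nu$ is a positive integer.*
3. *If the kernel $\phi(|u|^2)$ is unstable in no dimension, then $\phi(t)\ge\phi(1)/t>0$ for all $t\ge1$. The choice $\phi(t)=1/(1+t)$ attains this decay and is stable with $c=1$ in every dimension.*

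*Proof.* For part 1, a $2\times2$ minor of $G_0$ gives
$$k(u-v)^2\{k(u)+k(v)\}^2\le4k(u)k(v).$$
Hence $k(v)\ge\frac14k(u-v)^2k(u)$. Choose $\delta$ so that $k\ge\frac12$ on the closed ball of radius $\delta$. Stepping outward from the origin yields $k(u)\ge16^{-\lceil|u|/\delta\rceil}$.

For part 2, suppose $G_0$ is PSD. As $t\to\infty$,
$$G_0(u+te_1,v+te_1)/k_\nu(te_1)\longrightarrow k_\nu(u-v)(e^{-u_1}+e^{-v_1}).$$
Multiplying by $e^{(u_1+v_1)/2}$ shows that the integrable function $k_\nu(u)\cosh(u_1/2)$ is positive definite. Its Fourier transform at $te_1$ must be nonnegative. That transform is a positive multiple of
$$\operatorname{Re}\big(\tfrac34+t^2+it\big)^{-\nu-p/2}.$$
The argument of $\frac34+t^2+it$ covers $[0,\pi/6]$ as $t$ runs over $[0,\sqrt3/2]$. Therefore $(\nu+p/2)\pi/6\le\pi/2$, that is, $2\nu+p\le6$.

Conversely, let $q=6-2\nu\in\{1,\dots,5\}$ and $f\in C_c^\infty(\mathbb R^q)$. If $q<5$, apply Lemma 4 to $f(u)\chi(\epsilon v)$, where $\chi\in C_c^\infty(\mathbb R^{5-q})$ and $\chi(0)=1$. Let $\epsilon\to0$ by dominated convergence. The marginal $\int e^{-|(u,v)|}dv$ is a positive multiple of $k_\nu(u)$, as their Fourier transforms show. Thus, for every $q\le5$,
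$$\langle k_\nu f,f\rangle_{H^3}\ge c'f(0)^2.$$
This extends to all of $H^3(\mathbb R^q)$ by density.

Up to a positive factor, $k_\nu$ is the reproducing kernel of this space. Take $f=\sum_ia_ik_\nu(\cdot-u_i)$. The left side is then a fixed positive multiple of $\sum a_ia_jG_0(u_i,u_j)$, while $f(0)=\sum a_ik_\nu(u_i)$. Hence $k_\nu$ is stable on $\mathbb R^q$. By restriction, it is stable on $\mathbb R^p$ for all $p\le q$.

For part 3, part 1 gives $k>0$. The Cauchy matrix with entries $1/\{k(u_i)+k(u_j)\}$ is PSD. Its entrywise product with $\{G_0(u_i,u_j)\}$ shows that $k$ is positive definite in every dimension. By Schoenberg (1938), $\phi$ is then the Laplace transform of a probability measure on $[0,\infty)$. It is therefore holomorphic on $\operatorname{Re}z>0$.

Given $t_i>0$ and real $a_i$, apply the positivity of $G_0$ to the points $\sqrt{t_i}\,e_{ij}$, $j\le J$, with coefficients $a_i/J$. Here all the $e_{ij}$ are orthonormal. Letting $J\to\infty$ shows that
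$$F(t,t')=\phi(t+t')\{\phi(t)+\phi(t')\}$$
is PSD on $(0,\infty)$.

Apply Lemma 3 on the discs $|z-t|<t$, which exhaust the right half-plane. Since $F(z,\bar z)=2\phi(2\operatorname{Re}z)\operatorname{Re}\phi(z)$, the harmonic function $\operatorname{Re}\phi$ is nonnegative there. Harnack's inequality for the half-plane gives $\phi(t)\ge\phi(1)/t$ for $t\ge1$. The last assertion is (2). □

For instance, take the Laplace kernel for $y$ and a Matérn kernel for $\mathbf x$. Then (1) is invertible for all samples and all $\alpha>0$ exactly when $p\le5$ for $\nu=1/2$, when $p\le3$ for $\nu=3/2$, and when $p=1$ for $\nu=5/2$.

## D Statistical Consequences

We use model conditions of the kind imposed by Kim et al. (2024). Their $\beta$-regularity space $\Phi_\beta$ is the range of $(T^*T)^{\beta/2}$ on mean-zero functions. We also let $T$ act on constants.

**Assumption 1.** *The source density on $[0,1]^{p+1}$ and the target feature density on $[0,1]^p$ are $C^1$ and bounded away from zero. The operator $T$ is injective, and $\rho_0\in\Phi_\beta$ for some $\beta\ge1$. The dimension $p$ is fixed, and $n/m$ is bounded.*

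Under this assumption $\rho_0$ lies in the range of $T^*$, so it is $C^1$.

### D.1 Vanishing bandwidths

The first consequence is that no bound in expectation can hold for (1) with the usual kernels. The mechanism resembles the nonexistence of moments of instrumental variable estimators (Kinal, 1980). When $M$ is singular, $\|\widehat\rho\|_n$ means the least norm of a solution, or $\infty$ if there is none.

**Corollary 1.** *Let Assumption 1 hold. Let each kernel be Gaussian, or Lipschitz with compact support. Suppose the tuning is deterministic, with $h_{\mathbf x},h_y\le n^{-a}$ and $n^{-b}\le\alpha\to0$ for some $a,b>0$. Then $\mathbb E\|\widehat\rho\|_n=\infty$ for all large $n$.*

*Proof.* The kernels are unstable, so the proof of Theorem 1 supplies the design required in Lemma 2. Take $R=n^a/(2C_0)$, for which $n\tau(R)=o(\alpha)$. For large $n$, we obtain a sample $Z_-$ inside the open cube with $\det M(Z_-)<0$. Let $Z_+$ be the sample with all points at the center, so that $\det M(Z_+)>0$. Every sufficiently small translate of the segment $[Z_-,Z_+]$ contains a singular sample $Z_0$.

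Fix such a segment, and choose $\ell\ne0$ with $\ell^\top M(Z_0)=0$. Since $M\mathbf 1=(1+\alpha)\mathbf 1$, we have $\ell^\top\mathbf 1=0$. Choose $j$ with $\ell_j\ne0$. If all target points equal $\mathbf x_j$, then $\widehat\eta=nS_{\mathbf x}e_j-\mathbf 1$. At $Z_0$ this gives
$$\ell^\top S_y\widehat\eta=-n\alpha\ell_j\ne0.$$
The matrix $M$ is Lipschitz in the sample. Hence, for $Z$ near $Z_0$ and an open set of target samples, every solution satisfies
$$0<c\le|\ell^\top\{M(Z)-M(Z_0)\}\widehat\rho|\le C|Z-Z_0|\,\|\widehat\rho\|_n.$$
The integral of $\|\widehat\rho\|_n$ over the segment and the target samples is therefore infinite. Integrate over translations orthogonal to the segment, using Tonelli's theorem and the lower bounds on the densities. □

### D.2 Fixed and median bandwidths

A *median bandwidth* is a fixed multiple of the median distance over all pairs of source values of that variable. We first bound the sampling noise and then construct the counterexample.

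**Lemma 5.** *Let Assumption 1 hold, let $k_{\mathbf x}$ be positive and Lipschitz, and let $h_{\mathbf x}$ and $1/h_{\mathbf x}$ be $O_p(1)$. Then $\xi=\widehat\eta-S_{\mathbf x}\rho_0$ satisfies $\max_i|\xi_i|=O_p(n^{-1/2})$.*

*Proof.* The entry $\xi_i$ is a ratio whose denominator is bounded below in probability, uniformly in $i$. Its numerator is the value at $(u,h)=(\mathbf x_i,h_{\mathbf x})$ of
$$\frac1m\sum_jk_{\mathbf x}\Big(\frac{u-\mathbf x_j'}h\Big)-\frac1n\sum_jk_{\mathbf x}\Big(\frac{u-\mathbf x_j}h\Big)\{1+\rho_0(y_j)\}.$$
Target shift makes this expression centered for every $(u,h)$. A bounded class that is Lipschitz in a bounded Euclidean parameter is Donsker (van der Vaart, 1998, Example 19.7). The expression is therefore $O_p(n^{-1/2})$, uniformly over $u$ in the cube and $h$ in compact subsets of $(0,\infty)$. □

For fixed bandwidths, let $\mathcal S_{\mathbf x}$ and $\mathcal S_y$ be the population Gaussian smoothers under uniform marginals. Each has the form $\mathcal Sf=\mathcal Kf/\mathcal K1$, where $\mathcal K$ integrates against the scaled kernel over the unit cube. Put
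$$\mathcal A=T^*\mathcal S_{\mathbf x}^*T\mathcal S_y^*.$$

**Lemma 6.** *For any $p$ and any two bandwidths, there is a model satisfying Assumption 1 with uniform source marginals, $C^\infty$ densities and $\rho_0\in\bigcap_\beta\Phi_\beta$. In this model, some smooth functions $\ell_0,\ell_1$ and some $\epsilon>0$ satisfy*
$$\mathcal A\ell_0=0,\qquad\mathcal A\ell_1=\epsilon^2\ell_0,\qquad\langle\ell_0,\rho_0\rangle\ne0.$$

*Proof.* Begin in one dimension, with the interval centered at zero. Put $\kappa(u)=e^{-u^2/(2h^2)}$ and $d=\mathcal K1$. The function $d$ is even, entire and nonconstant. For odd $f$,
$$\langle df,\mathcal S(df)\rangle=\tfrac14\iint f(u)f(v)F(u,v)\,du\,dv,$$
where
$$F(u,v)=\{\kappa(u-v)-\kappa(u+v)\}\{d(u)+d(v)\}.$$
The function $F$ is odd in each variable. If this quadratic form had only one sign on smooth odd functions, then $F$ or $-F$ would be PSD. For $z\ne0$,
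$$F(z,\bar z)=2\{\kappa(2i\operatorname{Im}z)-\kappa(2\operatorname{Re}z)\}\operatorname{Re}d(z),$$
and the factor in braces is positive. Lemma 3 would force $\operatorname{Re}d$ to have one sign on $\mathbb C$, contradicting Liouville's theorem. So the form takes both signs, and there is a smooth odd $\psi_0\ne0$ with $\langle\psi_0,\mathcal S\psi_0\rangle=0$.

Next, $\mathcal S\psi_0$ is not a multiple of $\mathcal S^*\psi_0$. Otherwise $\mathcal K\psi_0=t\,(\mathcal K1)\,\mathcal K(\psi_0/d)$ on $\mathbb C$. For $f\ne0$, the function $\mathcal Kf$ is $\kappa$ times a nonzero entire function of exponential type. Thus $\kappa$ would be a quotient of functions of exponential type, which is impossible because it has order two.

We can therefore choose a smooth odd $\psi_1\perp\mathcal S^*\psi_0$ with $\langle\psi_1,\mathcal S\psi_0\rangle=1$. After subtracting a multiple of $\psi_0$ from $\psi_1$,
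$$\langle\psi_0,\mathcal S\psi_0\rangle=\langle\psi_0,\mathcal S\psi_1\rangle=\langle\psi_1,\mathcal S\psi_1\rangle=0,\qquad\langle\psi_1,\mathcal S\psi_0\rangle=1.\tag{5}$$
Use $h=h_{\mathbf x}$ and regard $\psi_0,\psi_1$ as functions of the first feature. The Gaussian kernel factorizes, so (5) holds for $\mathcal S_{\mathbf x}$.

For the label, the same sign argument gives a smooth odd $\ell_0$ with $\langle\ell_0,\mathcal S_y\ell_0\rangle=1$. Choose a smooth odd $\ell_1\ne0$ orthogonal to $\mathcal S_y\ell_0$. The functions $a_i=\mathcal S_y^*\ell_i$ are odd and nonzero, with $\langle\ell_0,a_0\rangle=1$ and $\langle\ell_0,a_1\rangle=0$. They are therefore linearly independent. Choose $b$ in their span with $\langle b,a_0\rangle=0$ and $\langle b,a_1\rangle=1$.

Let $\{\varphi_j\}$ be a smooth orthonormal basis of $\{1,a_0,a_1\}^\perp$. Let $\{w_j\}$ be a smooth orthonormal sequence orthogonal to $1,\psi_0,\psi_1,\mathcal S_{\mathbf x}^*\psi_0$ and $\mathcal S_{\mathbf x}^*\psi_1$. Define
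$$p_s(\mathbf x,y)=1+\epsilon\Big\{\psi_0(\mathbf x)\ell_0(y)+\psi_1(\mathbf x)b(y)+\sum_j\mu_jw_j(\mathbf x)\varphi_j(y)\Big\}.$$
Take $\mu_j>0$ decreasing fast enough for convergence in $C^\infty$, and take $\epsilon$ small enough that $p_s\ge\frac12$. The marginals are uniform.

If $Tf=0$, then $f$ is orthogonal to $1,\ell_0,b$ and every $\varphi_j$, so $f=0$. Moreover, $Ta_i=\epsilon\psi_i$. By (5),
$$T^*\mathcal S_{\mathbf x}^*\psi_0=0,\qquad T^*\mathcal S_{\mathbf x}^*\psi_1=\epsilon\ell_0,$$
which proves both identities for $\mathcal A$.

The mean-zero eigenfunctions of $T^*T$ are smooth and span a dense subspace of the mean-zero functions. One of them is not orthogonal to $\ell_0$. Let $\rho_0$ be a nonzero multiple of it with $\|\rho_0\|_\infty\le\frac12$. □

**Theorem 3.** *Use Gaussian kernels, fixed or median bandwidths, and $\alpha=n^{-1/4}$. For every $p$, there is a model satisfying Assumption 1, with $C^\infty$ densities and $\rho_0\in\bigcap_\beta\Phi_\beta$, in which the following holds. With probability tending to one, every solution of (1) satisfies*
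$$\|\widehat\rho-\rho_0\|_n\ge n^{1/4}/\log n.$$

*Proof.* Under a uniform marginal, the pairwise distance has a positive continuous density at its median. The variance bound for U-statistics shows that a median bandwidth is within $O_p(n^{-1/2})$ of a positive constant. This constant depends only on the marginal. Apply Lemma 6 at the limiting bandwidths.

Let $\ell\in\{\ell_0,\ell_1\}$ and $g=\mathcal S_{\mathbf x}^*T\mathcal S_y^*\ell$. The entries of both smoothers are uniformly $O_p(1/n)$. Apply the Donsker bound used in Lemma 5 to their denominators and then to their weighted column sums. Uniformly in $i$,
$$(S_{\mathbf x}^\top S_y^\top\ell)_i=g(\mathbf x_i)+O_p(n^{-1/2})=\mathcal A\ell(y_i)+\varepsilon_i+O_p(n^{-1/2}),\tag{6}$$
where $\varepsilon_i=g(\mathbf x_i)-\mathbb E_s\{g(\mathbf x_i)|y_i\}$. Given the labels, these variables are independent, centered and bounded.

Write (1) as
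$$\alpha\widehat\rho=S_y\zeta,\qquad\zeta=\xi-S_{\mathbf x}(\widehat\rho-\rho_0).\tag{7}$$
Put $R_n=1+\|\widehat\rho\|_n$, so that $\|\zeta\|_n=O_p(1)R_n$. All the $O_p$ factors here are uniform over solutions.

Truncate the series of the factor $\exp(y_iy_j/h_y^2)$ in the Gaussian kernel after $J=\lceil\log n\rceil$ terms. With probability tending to one, the remainder is at most $C^J/J!=o(1/n)$. By (7), $\widehat\rho$ is then within $o_p(n^{-3/4})R_n$ of
$$V=\operatorname{span}\Big\{\big(y_i^{\,l}e^{-y_i^2/(2h_y^2)}/D_{ii}\big)_{i\le n}:0\le l<J\Big\},$$
where $D$ belongs to $S_y$. This space depends only on the labels, so its orthogonal projection satisfies $\mathbb E\|P_V\varepsilon\|_n^2\le CJ/n$. With $\delta_n=\sqrt{\log n/n}$, we get
$$\langle\varepsilon,\widehat\rho-\rho_0\rangle_n=O_p(\delta_n)R_n.$$

Pairing (7) with $\ell$ and using (6) and Lemma 5 gives
$$\alpha\langle\ell,\widehat\rho\rangle_n+\langle\mathcal A\ell,\widehat\rho-\rho_0\rangle_n=O_p(\delta_n)R_n.$$
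For $\ell=\ell_0$, this says that $\langle\ell_0,\widehat\rho\rangle_n=O_p(\delta_n/\alpha)R_n$. Substituting into the equation for $\ell=\ell_1$ yields
$$\epsilon^2\langle\ell_0,\rho_0\rangle_n=O_p(\alpha+\delta_n/\alpha)R_n=O_p\big(n^{-1/4}\sqrt{\log n}\big)R_n.$$
The left side converges to a nonzero constant. Since $\rho_0$ is bounded, the claim follows. □

Changing only the two kernels removes this failure. No bandwidth has to vanish, and the tuning conditions do not involve $p$.

**Theorem 4.** *Let Assumption 1 hold. Use the Cauchy kernel for $\mathbf x$ and the Laplace kernel for $y$. Suppose both bandwidths and their reciprocals are $O_p(1)$, as is true of fixed and median bandwidths. If $\alpha\to0$ and $n\alpha^2\to\infty$, then (1) has a unique solution for every sample, and*
$$\max_{i\le n}|\widehat\rho_i-\rho_0(y_i)|\to0\quad\text{in probability}.$$

*Proof.* Existence and uniqueness follow from Theorems 1 and 2. Write $h=h_y$ and $d(y)=n^{-1}\sum_je^{-|y-y_j|/h}$. Using (7), extend the solution to $\mathbb R$ by
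$$\widehat\rho(y)=\frac1{n\alpha\,d(y)}\sum_j\zeta_je^{-|y-y_j|/h}.$$
Extend $\rho_0$ continuously by constants. Both functions are Lipschitz and constant on each side of $[0,1]$. For such functions, define
$$a(f,g)=\frac1{2h}\int_{\mathbb R}\{dfg+h^2(df)'g'\},\qquad[f]^2=\frac1{2h}\int_{\mathbb R}d\,(f^2+h^2f'^2).$$

For $\kappa=e^{-|\cdot-y_j|/h}$, integration by parts gives $(2h)^{-1}\int(\kappa g+h^2\kappa'g')=g(y_j)$. Therefore
$$\alpha\,a(\widehat\rho,g)=\langle\zeta,g\rangle_n.$$
Averaging the same identity over $j$ with $g=f^2$ gives
$$a(f,f)=[f]^2+\tfrac12\|f\|_n^2-\frac1{4h}\int df^2\ge\tfrac12[f]^2+\tfrac12\|f\|_n^2.$$
Also $|a(f,g)|\le2[f][g]$, because $h|d'|\le d$.

Put $e=\widehat\rho-\rho_0$. Then
$$\alpha\,a(e,e)+\langle S_{\mathbf x}e,e\rangle_n=\langle\xi,e\rangle_n-\alpha\,a(\rho_0,e).$$
Apply the preceding bounds, (3) with $c=1$, and Young's inequality. By Lemma 5,
$$\frac\alpha4[e]^2+\frac12\|S_{\mathbf x}e\|_n^2\le\frac{\|\xi\|_n^2}{2\alpha}+4\alpha[\rho_0]^2=O_p(\alpha).$$
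Since $d\ge e^{-1/h}$ on $[0,1]$, it follows that
$$\|e\|_{H^1[0,1]}=O_p(1),\qquad\|S_{\mathbf x}e\|_n=o_p(1).\tag{8}$$

Let $\mathcal B$ be a closed ball of $H^1[0,1]$, which is compact in $C[0,1]$. Let $\mathcal I\subset(0,\infty)$ be a compact interval. On $\mathcal B\times\mathcal I$, define
$$\Lambda(f,t)=\int\Big[\mathbb E_s\big\{k_{\mathbf x}\big((u-\mathbf x)/t\big)f(y)\big\}\Big]^2p_s(u)\,du.$$
Let $\Lambda_n$ replace both integrals by source sample averages. The functions $\Lambda_n$ are uniformly Lipschitz and converge pointwise in probability to $\Lambda$. The convergence is therefore uniform on $\mathcal B\times\mathcal I$. Since $k_{\mathbf x}\le1$, we also have $\Lambda_n(e,h_{\mathbf x})\le\|S_{\mathbf x}e\|_n^2$.

If $\Lambda(f,t)=0$, the function $v=p_s\,Tf$ satisfies
$$\iint v(u)\,k_{\mathbf x}\{(u-u')/t\}\,v(u')\,du\,du'=0.$$
The Cauchy kernel is a mixture of Gaussians, so $v=0$. Injectivity of $T$ then gives $f=0$. By compactness, $\Lambda$ is bounded away from zero on $\{f\in\mathcal B:\|f\|_\infty\ge\delta\}\times\mathcal I$ for each $\delta>0$.

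By (8), we can choose $\mathcal B$ and $\mathcal I$ to contain $(e,h_{\mathbf x})$ with probability arbitrarily close to one. The second statement in (8) then implies $\mathbb P(\|e\|_\infty\ge\delta)\to0$. □

### D.3 Discussion on the scope of the results

The negative results concern the computed system (1). They do not contradict a bound in probability for the operator estimator with vanishing bandwidth. The samples responsible for Corollary 1 may be very rare, and the model in Theorem 3 is built for the limiting bandwidths. Kim et al. compute the median on at most 1000 points. Theorem 4 covers that version, whereas Theorem 3 requires a fixed bandwidth or the full-sample median.

Theorem 1 leaves open the boundary case in which $G_0$ is PSD but no $G_c$ with $c>0$ is. Theorem 2 leaves open the Matérn kernels with $2\nu\notin\mathbb N$ and $2\nu+p<6$. Theorem 4 gives consistency without a rate.
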